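\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,times,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\gap}{\mathfrak{G}}
\newcommand{\opt}{\mathfrak{p}^*}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\large\sc Multilevel Sample Average Approximation without Negative Weights: Thinning, Complexity and Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multilevel Monte Carlo (MLMC) lowers the simulation cost of Sample Average Approximation (SAA) by giving negative weights to some scenarios. In doing so, it replaces a convex stochastic program by a nonconvex one. We determine when the negative weights can be avoided. We introduce multilevel thinning, which repeatedly discards half of the scenarios in a balanced way and refines the survivors. Its output is an ordinary, equally weighted SAA. For convex Lipschitz costs in dimension $d$ and weak order $\alpha\ge1$, it reaches accuracy $\epsilon$ at the MLMC cost, up to logarithms, and retains only $\mathcal O(d\epsilon^{-1}\log\epsilon^{-1})$ scenarios. More generally, for variance order $\beta$ and each $d\ge2$, we prove that the least simulation cost of any SAA with nonnegative weights is, up to logarithms, $\epsilon^{-\rho}$ with $\rho=\max\{2+(1-\beta)_+/\alpha,\ 1/\alpha+p\}$. Here $p=(d-1)/(d+1)$ for convex costs and $p=2d/(d+2)$ for general Lipschitz costs. At weak order one, negative weights are therefore unnecessary for convex programs, while for nonconvex programs they are indispensable from dimension three onwards whenever $\beta\geq1$.
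\end{abstract}

\section{Introduction}
Consider the stochastic program
\begin{equation}\label{eq:problem}
\opt:=\min_{x\in\X}\big\{F(x):=\E[f(x,\zeta)]\big\},
\end{equation}
where $\X\subset\R^d$ is compact and the cost $f(\cdot,\zeta)$ is Lipschitz. Sample Average Approximation (SAA) \cite{kleywegt,shapiro} replaces the law of $\zeta$ by a probability distribution on finitely many simulated scenarios $\xi_i$ and solves
\begin{equation}\label{eq:saa}
\min_{x\in\X}\Big\{\hat F(x):=\sum_i w_if(x,\xi_i)\Big\},\qquad w_i\ge0,\quad\sum_iw_i=1 .
\end{equation}
Much of its appeal is that \eqref{eq:saa} is a problem of the same kind as \eqref{eq:problem}. Convex programs stay convex, and two-stage linear or integer programs become finite linear or integer programs.

Often $\zeta$ can only be simulated through approximations $\zeta_\ell$, with cost $h_\ell^{-1}$, bias of order $h_\ell^\alpha$, and variance of order $h_\ell^\beta$ between consecutive levels. Discretized diffusions and nested expectations \cite{hu2020} are the main examples. Independent scenarios from a single level then cost about $\epsilon^{-2-1/\alpha}$ for accuracy $\epsilon$. Sinha and Chakrabarty \cite{sinha} brought Multilevel Monte Carlo (MLMC) \cite{heinrich,giles} into this setting. Their MLMC-SAA minimizes
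\begin{equation}\label{eq:mlmc}
\sum_{\ell=0}^L\frac1{N_\ell}\sum_{i=1}^{N_\ell}\big(f(x,\zeta^{\ell,i}_\ell)-f(x,\zeta^{\ell,i}_{\ell-1})\big),\qquad f(\cdot,\zeta_{-1}):=0,
\end{equation}
and its cost exponent is, up to an arbitrarily small loss, the usual multilevel exponent
\[
\rho_0:=2+(1-\beta)_+/\alpha .
\]
See \cite{sen} for recent multilevel estimators in multistage nested problems.

However, \eqref{eq:mlmc} is not of the form \eqref{eq:saa}. Take the Conditional Value-at-Risk (CVaR) cost $f(x,\zeta)=x+(\zeta-x)_+/(1-\theta)$. The second derivative of \eqref{eq:mlmc} is then a multiple of the signed empirical measure, so each subtracted scenario produces a concave kink. The guarantees of \cite{sinha} concern the global minimum of this nonconvex function.

This obstacle is well known, and existing methods work around it. Multilevel gradient methods \cite{vanbarel,hu2024} do not form a scenario program, and they need the gradients of consecutive levels to be close. Nobile and Vanzan \cite{nobile}, motivated by the loss of convexity, solve a separate problem on each level and combine the results; their analysis covers unconstrained linear-quadratic problems. Signed combinations of SAA outputs also appear in \cite{blanchet}. Methods for approximately convex functions \cite{belloni} can be applied to \eqref{eq:mlmc} at the price of further powers of $d$, but they give up the structure of the program. For scalar scenarios, an ordinary ensemble can be built from multilevel quantile estimates \cite{gregory}. None of these works answers the basic question: \emph{can a genuine SAA \eqref{eq:saa} be produced at multilevel cost?} We answer it under the Lipschitz, bias and variance assumptions of \cite{sinha}, when a simulated scenario can later be refined. The contributions are as follows.

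\begin{itemize}
\item[\textbf{(1)}] In Section \ref{sec:upper}, we introduce \emph{multilevel thinning}, which returns equally weighted scenarios from the finest level. For convex costs it solves the current SAA, keeps half of the scenarios in such a way that their optimal subgradients are balanced, and refines the survivors. When $\alpha\ge1$ its cost exponent is $\rho_0$, and the dependence on $d$ is linear. Neither smoothness nor strong convexity is needed, and subgradients on different levels need not be close.

\item[\textbf{(2)}] In Section \ref{sec:lower}, we find the optimal cost exponent among all methods that output a problem of the form \eqref{eq:saa}. It is shown in Table \ref{tab:main}. The new terms in the lower bounds hold even if the scenarios and weights are chosen with full knowledge of the distribution.

\item[\textbf{(3)}] In Section \ref{sec:rmse}, we deduce root-mean-squared error (RMSE) bounds for the optimal value and the optimality gap, and apply the results to CVaR.
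\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Method & Exponent of $\epsilon^{-1}$ & $\alpha=1$, $\beta\ge1$\\
\midrule
Independent scenarios \cite{sinha} & $2+1/\alpha$ & $3$\\
Signed MLMC-SAA \cite{sinha} & $\rho_0$ & $2$\\
Best nonnegative weights, convex costs & $\max\{\rho_0,\ \frac1\alpha+\frac{d-1}{d+1}\}$ & $2$\\[2pt]
Best nonnegative weights, Lipschitz costs & $\max\{\rho_0,\ \frac1\alpha+\frac{2d}{d+2}\}$ & $3-\frac4{d+2}$\\
\bottomrule
\end{tabular}
\caption{Simulation cost for fixed $d\ge2$. The last two rows are Theorem \ref{thm:main}.}
\label{tab:main}
\end{table}

Several ingredients come from elsewhere. Using cheap measurements to choose which units to measure precisely is the idea of two-phase and balanced sampling \cite{neyman,deville}. Repeated halving is classical in discrepancy theory \cite{matousek}. Our halving step is the self-balancing walk of Alweiss, Liu and Sawhney \cite{als}, applied to pairs and analysed as in kernel thinning \cite{dwivedi}. The ridge-regression form of its variance bound goes back to \cite{harshaw}. The fact that a nonnegative linearization error with small mean has small variance was used for independent samples by Carmon, Livni and Yehudayoff \cite{carmon}. Our convex lower bound uses spherical caps as in Feldman \cite{feldman}. What is new here is the interleaving of halving with refinement, the use of the dual solution of the coarse SAA to guide it, and the resulting sharp complexity.

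\section{Assumptions and Preliminaries}\label{sec:prelim}
Fix $m>1$ and let $h_\ell=m^{-\ell}$. The scenario $\zeta$ and its approximations $\zeta_0,\zeta_1,\dots$ are functions of one random \emph{seed} $\omega$. A method may draw independent seeds and observe $\zeta_\ell(\omega)$ at cost $h_\ell^{-1}$. It may later return to the same seed at a finer level. For a diffusion this means filling in the Brownian path by Brownian bridges, and for a nested expectation it means adding inner samples. We write $f_\ell(x)$ for the random variable $f(x,\zeta_\ell)$, and set
\[
F_\ell(x):=\E[f_\ell(x)],\qquad \gap(x):=F(x)-\opt .
\]
A point $x$ is \emph{$\epsilon$-optimal} if $\gap(x)\le\epsilon$. The norm $\norm\cdot$ is Euclidean, and $x_0$ is a fixed point of $\X$.

\begin{assumption}\label{as:lip}
The set $\X$ is compact with diameter at most $1$. For every scenario $\xi$, the function $f(\cdot,\xi)$ is $1$-Lipschitz and $|f(\cdot,\xi)|\le1$ on $\X$.
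\end{assumption}
\begin{assumption}\label{as:bias}
$\sup_{x\in\X}|F_\ell(x)-F(x)|\le c_1h_\ell^\alpha$ for all $\ell\ge0$.
\end{assumption}
\begin{assumption}\label{as:var}
$\E[\sup_{x\in\X}|f_\ell(x)-f_{\ell-1}(x)|^2]\le c_2h_\ell^\beta$ for all $\ell\ge1$.
\end{assumption}

These are normalized forms of Assumptions 1, 4 and 5 of \cite{sinha}, and they are in force throughout. Any uniformly Lipschitz cost satisfies Assumption \ref{as:lip} after we subtract $f(x_0,\xi)$ and rescale. The subtraction shifts \eqref{eq:problem} and \eqref{eq:saa} only by constants. We take $c_1,c_2>0$ and $0<\beta\le2\alpha$. The last inequality loses nothing, since otherwise Assumption \ref{as:var} improves the weak order to $\beta/2$. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $\alpha,\beta,m,c_1,c_2$.

We call the problem \emph{convex} if $\X$ and every $f(\cdot,\xi)$ are convex. In that case we extend each $f(\cdot,\xi)$ to a convex $1$-Lipschitz function on $\R^d$.

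\begin{definition}
A \emph{positive scheme} with budget $\mathcal C$ is a randomized, possibly adaptive procedure that knows $\X$, $f$ and the constants above, spends at most $\mathcal C$ on simulation, and outputs a problem \eqref{eq:saa} whose scenarios are among those simulated. The output is \emph{$\epsilon$-faithful} if
\[
\hat F(x)\le\min_\X\hat F+\epsilon/2\quad\Longrightarrow\quad\gap(x)\le\epsilon\qquad\text{for all }x\in\X .
\]
\end{definition}
Faithfulness is the usual criterion in the sample size theory of SAA \cite[Chapter 5]{shapiro}.

\begin{definition}\label{def:cert}
For a convex problem \eqref{eq:saa}, a \emph{$\tau$-certificate} is a family of affine functions $a_i$ with $\norm{\nabla a_i}\le1$ such that, on $\X$,
\[
-2\le a_i\le f(\cdot,\xi_i)\qquad\text{and}\qquad\sum_iw_ia_i\ge\min_\X\hat F-\tau .
\]
\end{definition}
A $0$-certificate always exists. At a minimizer $\hat x$, the optimality condition and the sum rule give $g_i\in\partial f(\hat x,\xi_i)$ with $\ip{\sum_iw_ig_i}{x-\hat x}\ge0$ on $\X$. We may then take $a_i(x)=f(\hat x,\xi_i)+\ip{g_i}{x-\hat x}$. All such choices are understood to be measurable.

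We also use the volume bound that every subset of $\X$ contains an $r$-net of itself with at most $(1+2/r)^d$ points.

\subsection{Balanced Halving}
Let $\Lambda\ge1$, let $n$ be even, and let items $1,\dots,n$ carry \emph{feature vectors} $v_i$ with $\norm{v_i}\le1$. Put $y_t=(v_{2t-1}-v_{2t})/2$ and $W_0=0$. For $t=1,\dots,n/2$, draw a sign $\sigma_t\in\{-1,1\}$ with conditional mean
\[
-\ip{W_{t-1}}{y_t}/(2\Lambda),\quad\text{clipped to }[-1,1].
\]
Set $W_t=W_{t-1}+\sigma_ty_t$. Keep item $2t-1$ if $\sigma_t=1$, and item $2t$ otherwise. For $\phi\in\R^n$, the average over the kept items minus the average over all items is
\[
D(\phi)=\frac1n\sum_t\sigma_t(\phi_{2t-1}-\phi_{2t}).
\]

\begin{lemma}\label{lem:halving}
Let $A$ be the event that no clipping occurs. Then $\Prob(A^c)\le ne^{-\Lambda}$. Moreover, for every $\phi\in\R^n$ we have $\E[D(\phi)]=0$ and $\E[\mathbf 1_Ae^{D(\phi)}]\le e^{2R(\phi)}$, where
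\begin{equation}\label{eq:R}
R(\phi):=\frac1{n^2}\min_b\Big\{\sum_{i=1}^n(\phi_i-\ip{v_i}b)^2+2\Lambda\norm b^2\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
The law of $(\sigma_t)$ is invariant under a global change of sign, so $\E[D(\phi)]=0$. Let $A_t$ be the event that the first $t$ steps need no clipping. It is determined by $\sigma_1,\dots,\sigma_{t-1}$. We claim that for all reals $u_1,\dots,u_t$ and all vectors $b$,
\begin{equation}\label{eq:walk}
\E\Big[\mathbf 1_{A_t}\exp\Big(\sum_{s\le t}\sigma_su_s+\ip b{W_t}\Big)\Big]\le\exp\Big(\sum_{s\le t}u_s^2+\Lambda\norm b^2\Big).
\end{equation}
This is clear for $t=0$. For the induction step let $z=u_t+\ip b{y_t}$. On $A_t$, Hoeffding's lemma bounds the conditional mean of $e^{\sigma_tz}$ by $\exp(z^2/2-z\ip{W_{t-1}}{y_t}/(2\Lambda))$. Apply the induction hypothesis with $b-zy_t/(2\Lambda)$ in place of $b$. The claim follows because
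\[
\frac{z^2}2+\Lambda\Big\lVert b-\frac{zy_t}{2\Lambda}\Big\rVert^2
\le\Lambda\norm b^2+\frac{z^2}2-z(z-u_t)+\frac{z^2}4
\le\Lambda\norm b^2+u_t^2 .
\]
Taking $u=0$ and $b=\pm y_{t+1}$ in \eqref{eq:walk} gives $\Prob(A_t\setminus A_{t+1})\le2e^{-\Lambda}$, which proves the first assertion. Finally, for any $b$, put $e_i=\phi_i-\ip{v_i}b$. Then
\[
nD(\phi)=\sum_t\sigma_t(e_{2t-1}-e_{2t})+\ip{2b}{W_{n/2}},
\]
and \eqref{eq:walk} gives $\E[\mathbf 1_Ae^{D(\phi)}]\le\exp\big((2\sum_ie_i^2+4\Lambda\norm b^2)/n^2\big)$.
\end{proof}

The vector $\phi$ does not have to be known when the signs are drawn. We shall apply the lemma to costs on levels that have not yet been simulated.

\section{Uniform Convergence and Sample Complexity}\label{sec:upper}
We first describe the procedure for general features. We then choose the features for convex costs and for Lipschitz costs.

\subsection{Multilevel Thinning}
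Let $0<\epsilon<1/e$ and $\gamma>0$. The procedure has two parameters, $0<\kappa\le\beta$ and $\epsilon^{-1}\le q\le\epsilon^{-2}$. Let $L\ge0$ be the least integer with $c_1h_L^\alpha\le\epsilon/4$, and set
\[
\Lambda=K'(d+\gamma)\log(\epsilon^{-1}),\qquad T=\sum_{\ell=0}^Lh_\ell^{(\kappa-1)/2}.
\]
For $0\le\ell\le L$, let $N_\ell$ be the least power of two with
\[
N_\ell\ge K\Lambda\max\big\{\epsilon^{-2}Th_\ell^{(\kappa+1)/2},\ q\big\},
\]
and let $N=N_{L+1}$ be the least power of two with $N\ge K\Lambda q$. Here $K$ and then $K'$ are sufficiently large constants depending only on $\alpha,\beta,m,c_1,c_2$.

\medskip\noindent
\textit{Step 1.} Draw $N_0$ independent seeds.\\
\textit{Step 2.} For $\ell=0,\dots,L$, simulate the $N_\ell$ surviving seeds at level $\ell$. While more than $N_{\ell+1}$ seeds survive, compute features from their level-$\ell$ scenarios and apply balanced halving.\\
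\textit{Step 3.} Return $\hat F(x)=\frac1N\sum_if(x,\zeta_L(\omega_i))$, the sum being over the $N$ survivors.
\medskip

The simulation cost has the same form as in MLMC. For the values of $\kappa$ used below,
\begin{equation}\label{eq:cost}
\sum_{\ell=0}^L\frac{N_\ell}{h_\ell}\le2K\Lambda\Big(\epsilon^{-2}T^2+q\sum_{\ell=0}^Lh_\ell^{-1}\Big)
\le C(d+\gamma)\log(\epsilon^{-1})\big(\mathcal M_\kappa(\epsilon)+q\epsilon^{-1/\alpha}\big),
\end{equation}
where
\[
\mathcal M_\kappa(\epsilon):=\begin{cases}
\epsilon^{-2},&\text{for }\kappa>1,\\
\epsilon^{-2}\log^2(\epsilon^{-1}),&\text{for }\kappa=1,\\
\epsilon^{-2-(1-\kappa)/\alpha},&\text{for }\kappa<1.
\end{cases}
\]

Number the halvings $j=0,\dots,J-1$, and let $\ell(j)$ be the level at which halving $j$ takes place. Let $P_j$ denote the average over the $n_j=2^{-j}N_0$ seeds that survive the first $j$ halvings, so that $\hat F=P_Jf_L$. For a function $\phi$ of the seed, let $R_j(\phi)$ be the quantity \eqref{eq:R} for halving $j$. Since $n_j\ge2N_{\ell(j)+1}$, summing geometric series gives
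\begin{equation}\label{eq:sums}
\sum_{j<J}\frac1{n_j}\le\frac1N,\qquad
\sum_{j<J}\frac1{n_j^2}\le\frac1{N^2},\qquad
\sum_{j:\,\ell(j)<L}\frac{h_{\ell(j)}^\kappa}{n_j}\le\sum_{\ell<L}\frac{h_\ell^\kappa}{N_{\ell+1}}\le\frac{m^\kappa\epsilon^2}{K\Lambda}.
\end{equation}
We apply Lemma \ref{lem:halving} conditionally on all the seeds and on the signs of earlier halvings. In particular, $\E[P_j\phi]=\E[\phi]$, so
\begin{equation}\label{eq:unbiased}
\E[\hat F(x)]=F_L(x)\qquad\text{for all }x\in\X .
\end{equation}
From now on, $A$ is the event that no halving needs clipping, and $\Prob(A^c)\le2N_0e^{-\Lambda}$. In the proofs of this section, $C$ does not depend on $K$ or $K'$.

\begin{lemma}\label{lem:chain}
Fix $j\le J$ and $r>0$. Let $\phi$ and $\psi$ be bounded functions of the seed, with $0\le\psi\le4$. Then
\begin{align}
\Prob\Big(A,\ \sum_{i<j}R_i(\phi)\le r,\ |P_j\phi-P_0\phi|>\sqrt{8\Lambda r}\Big)&\le2e^{-\Lambda},\label{eq:dev}\\
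\Prob\big(A,\ P_j\psi>4\E[\psi]+32\Lambda/n_j\big)&\le e^{-\Lambda}.\label{eq:pos}
\end{align}
\end{lemma}
\begin{proof}
We have $R_i(t\phi)=t^2R_i(\phi)$. Successive conditioning in Lemma \ref{lem:halving} therefore gives
\[
\E\Big[\mathbf 1_A\exp\Big(t(P_j\phi-P_0\phi)-2t^2\sum_{i<j}R_i(\phi)\Big)\Big]\le1 .
\]
Markov's inequality with $t=\pm\sqrt{\Lambda/(2r)}$ proves \eqref{eq:dev}.

Taking $b=0$ in \eqref{eq:R} shows that $R_i(\psi)\le4P_i\psi/n_i$. Hence the conditional mean of $e^{tP_{i+1}\psi}$, restricted to no clipping in halving $i$, is at most $\exp(t(1+8t/n_i)P_i\psi)$. Define $t_j=n_j/32$ and $t_i=t_{i+1}(1+8t_{i+1}/n_i)$ for $i<j$. Since $\sum_{i<j}n_i^{-1}\le n_j^{-1}$, downward induction gives $t_i\le t_je^{16t_j/n_j}<2t_j$. Using $e^z\le1+2z$ on $[0,1]$ and the independence of the seeds, we obtain
\[
\E[\mathbf 1_Ae^{t_jP_j\psi}]\le\E[e^{2t_jP_0\psi}]\le e^{4t_j\E[\psi]} .
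\]
Markov's inequality now proves \eqref{eq:pos}.
\end{proof}

Fix an $(\epsilon/8)$-net $\mathcal N$ of $\X$ with at most $(17/\epsilon)^d$ points. Call a level $k\le L$ \emph{admissible for $j$} if $k\ge\ell(i)$ for all $i<j$. The next result takes the place of the telescoping sum. It says that balancing the costs on the level in hand controls the costs on all finer levels.

\begin{proposition}\label{prop:transfer}
Let $\delta:\X\to[\epsilon/8,\infty)$ be deterministic. With probability at least $1-\epsilon^\gamma$, the following holds for all $x\in\mathcal N$, all $j\le J$ and all $k$ admissible for $j$:
\begin{equation}\label{eq:transfer}
\Lambda\sum_{i<j}R_i\big(f_{\ell(i)}(x)\big)\le\frac{\delta(x)^2}{32}
\quad\Longrightarrow\quad
|P_jf_k(x)-F_k(x)|\le\frac\epsilon8+\delta(x).
\end{equation}
\end{proposition}
\begin{proof}
For $\ell<k$, Assumption \ref{as:var} and Minkowski's inequality give $\E[(f_k(x)-f_\ell(x))^2]\le Ch_\ell^\beta$. Consider the event on which $A$ occurs and, for all $x\in\mathcal N$, $j\le J$ and $k\le L$:
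\begin{itemize}
\item[(i)] $|P_0f_k(x)-F_k(x)|\le\epsilon/8$;
\item[(ii)] $P_j(f_k(x)-f_\ell(x))^2\le C(h_\ell^\beta+\Lambda/n_j)$ for all $\ell<k$;
\item[(iii)] if $\Lambda\sum_{i<j}R_i(f_k(x))\le\delta(x)^2/8$, then $|P_jf_k(x)-P_0f_k(x)|\le\delta(x)$.
\end{itemize}
We use Hoeffding's inequality with $N_0\ge K\Lambda\epsilon^{-2}$ for (i), and Lemma \ref{lem:chain} for (ii) and (iii). Since $J\le N_0\le CK\Lambda\epsilon^{-C}$, this event fails with probability at most $CK\Lambda\epsilon^{-Cd}e^{-\Lambda}$. This is at most $\epsilon^\gamma$ when $K'$ is large.

By \eqref{eq:R}, we have $R_i(\phi+\psi)\le2R_i(\phi)+2P_i\psi^2/n_i$ for any $\phi$ and $\psi$. Suppose that the left side of \eqref{eq:transfer} holds. Then (ii), \eqref{eq:sums}, $\kappa\le\beta$ and $N\ge K\Lambda/\epsilon$ give
\[
\Lambda\sum_{i<j}R_i(f_k(x))
\le\frac{\delta(x)^2}{16}+C\Lambda\sum_{i<j,\ \ell(i)<k}\Big(\frac{h_{\ell(i)}^\beta}{n_i}+\frac\Lambda{n_i^2}\Big)
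\le\frac{\delta(x)^2}{16}+\frac{C\epsilon^2}K .
\]
For large $K$ this is at most $\delta(x)^2/8$, and (i) and (iii) complete the proof.
\end{proof}

\subsection{Convex Costs}
Take $\kappa=\min\{\alpha,\beta\}$ and $q=\epsilon^{-1}$. Before halving $j$, solve the current equally weighted problem $\min_\X P_jf_{\ell(j)}$ accurately enough to obtain an $h_{\ell(j)}^\alpha$-certificate $(a_i)$. Use the features
\[
v_i=\big(a_i(x_0),\nabla a_i\big)/\sqrt5\in\R^{d+1}.
\]

\begin{theorem}[Convergence and Complexity, Convex Costs]\label{thm:convex}
For a convex problem, with probability at least $1-\epsilon^\gamma$,
\begin{equation}\label{eq:convex}
|\hat F(x)-F(x)|\le\epsilon+\sqrt{\epsilon\,\gap(x)}\qquad\text{for all }x\in\X .
\end{equation}
The output has at most $C(d+\gamma)\epsilon^{-1}\log(\epsilon^{-1})$ equally weighted scenarios, and the simulation cost is at most
\[
C(d+\gamma)\log(\epsilon^{-1})\,\mathcal M_{\min\{\alpha,\beta\}}(\epsilon).
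\]
\end{theorem}
\begin{proof}
The cost bound follows from \eqref{eq:cost}, because $\epsilon^{-1-1/\alpha}\le\mathcal M_\kappa(\epsilon)$ when $\kappa\le\alpha$. We work on the event of Proposition \ref{prop:transfer} with $\delta(x)=\frac18\sqrt{\epsilon(\epsilon+\gap(x))}$. We prove by induction on $j$ that
\begin{equation}\label{eq:ind}
|P_jf_k(x)-F_k(x)|\le\tfrac34\epsilon+\sqrt{\epsilon\,\gap(x)}\qquad\text{for all $x\in\X$ and all $k$ admissible for $j$.}
\end{equation}
Assume this for every $i<j$, an assumption that is empty when $j=0$. Fix $i<j$ and put $\ell=\ell(i)$, which is admissible for $i$. By \eqref{eq:ind} and Assumption \ref{as:bias}, we have $|P_if_\ell-F|\le\frac54\epsilon+\frac12\gap+c_1h_\ell^\alpha$ on $\X$. Consequently,
\begin{equation}\label{eq:empgap}
P_if_\ell(x)-\min_\X P_if_\ell\le\tfrac32\gap(x)+\tfrac52\epsilon+2c_1h_\ell^\alpha .
\end{equation}
In \eqref{eq:R} choose $b=\sqrt5\,(1,x-x_0)$, so that $\norm b^2\le10$. The residual of a surviving seed $\omega_s$ is then
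\[
e_s=f(x,\zeta_\ell(\omega_s))-a_s(x)\in[0,3].
\]
Thus $e_s^2\le3e_s$. By Definition \ref{def:cert}, the average of the $e_s$ exceeds the left side of \eqref{eq:empgap} by at most $h_\ell^\alpha$. Hence
\[
R_i(f_\ell(x))\le\frac{C(\gap(x)+\epsilon+h_\ell^\alpha)}{n_i}+\frac{20\Lambda}{n_i^2}.
\]
Sum this over $i<j$, using \eqref{eq:sums}, $\kappa\le\alpha$, $h_L^\alpha\le C\epsilon$ and $N\ge K\Lambda/\epsilon$. For large $K$ we get
\[
\Lambda\sum_{i<j}R_i\big(f_{\ell(i)}(x)\big)\le\frac{C\epsilon(\epsilon+\gap(x))}K\le\frac{\delta(x)^2}{32}.
\]
The conclusion of \eqref{eq:transfer} therefore holds on $\mathcal N$. The function $P_jf_k-F_k$ is $2$-Lipschitz and $\gap$ is $1$-Lipschitz, so for every $x\in\X$,
\[
|P_jf_k(x)-F_k(x)|\le\frac\epsilon4+\frac\epsilon8+\frac18\sqrt{\epsilon\Big(\frac98\epsilon+\gap(x)\Big)} .
\]
This implies \eqref{eq:ind}. Taking $j=J$ and $k=L$, and adding the bias $\epsilon/4$, proves \eqref{eq:convex}.
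\end{proof}

For $\alpha\ge1$, the cost in Theorem \ref{thm:convex} has the multilevel exponent $\rho_0$. The intermediate optimization does not change this exponent. Suppose that $\X$ has a separation oracle and contains a ball of radius $r_0$. The ellipsoid method with accuracy certificates \cite{nor} then produces the required $a_i$, as convex combinations of tangent planes, in $\mathcal O(d^2\log(d/(r_0\epsilon)))$ passes over the current scenarios. The problems solved at level $\ell$ contain at most $2N_\ell$ scenarios in total, and all the halvings take $\mathcal O(dN_0)$ operations. So the total work exceeds the simulation cost by a factor polynomial in $d$ and $\log(1/(r_0\epsilon))$, even if each level-$\ell$ evaluation is charged $h_\ell^{-1}$.

\subsection{Lipschitz Costs}
We now drop convexity, so that $\X$ may, for example, be discrete. Take $\kappa=\beta$ and
\[
q=\epsilon^{-2d/(d+2)}\ \text{ for }d\ge3,\qquad q=\epsilon^{-1}\log(\epsilon^{-1})\ \text{ for }d\le2 .
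\]
Let $s_*=\lfloor d^{-1}\log_2q\rfloor$. For $0\le s\le s_*$, choose a $(4\cdot2^{-s})$-net $\mathcal N_s$ of $\X$ with at most $2^{sd}$ points. For $s\ge1$, give each $z\in\mathcal N_s$ a parent $z'\in\mathcal N_{s-1}$ within distance $8\cdot2^{-s}$. Put $D_{s,z}(\xi)=f(z,\xi)-f(z',\xi)$ for $s\ge1$, and $D_{0,z}(\xi)=f(z,\xi)$. With $M_s=8\cdot2^{s(d/2-1)}$ and $M=\sum_{s\le s_*}M_s$, the feature vector of a scenario $\xi$ is
\[
v(\xi)=\big(D_{s,z}(\xi)/\sqrt{M_sM}\big)_{s\le s_*,\ z\in\mathcal N_s}.
\]
Since $\sum_zD_{s,z}^2\le M_s^2$, we have $\norm{v(\xi)}\le1$. There are at most $2q$ features. Given the nets, the work of thinning is therefore polynomial in $\epsilon^{-1}$, with a degree that is bounded independently of $d$.

\begin{theorem}[Convergence and Complexity, Lipschitz Costs]\label{thm:lip}
With probability at least $1-\epsilon^\gamma$, we have $\sup_{x\in\X}|\hat F(x)-F(x)|\le\epsilon$. The output has at most $C(d+\gamma)q\log(\epsilon^{-1})$ equally weighted scenarios, and the simulation cost is at most
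\[
C(d+\gamma)\log(\epsilon^{-1})\big(\mathcal M_\beta(\epsilon)+q\epsilon^{-1/\alpha}\big).
\]
\end{theorem}
\begin{proof}
Given $x$, choose $z\in\mathcal N_{s_*}$ with $\norm{x-z}\le8q^{-1/d}$. Let $b$ have the entry $\sqrt{M_sM}$ at $z$ and at each of its ancestors, where $s$ is the scale of that point, and zeros elsewhere. Then $\ip{v(\xi)}b=f(z,\xi)$ and $\norm b^2=M^2$. By \eqref{eq:R}, \eqref{eq:sums} and $N\ge K\Lambda q$,
\[
\Lambda\sum_{i<J}R_i\big(f_{\ell(i)}(x)\big)\le\frac{64q^{-1-2/d}}K+\frac{2M^2}{K^2q^2}.
\]
We have $M\le28q^{1/2-1/d}$ for $d\ge3$, and $M\le C\log(\epsilon^{-1})$ for $d\le2$. In both cases the right side is at most $C\epsilon^2/K$. Proposition \ref{prop:transfer} with $\delta=\epsilon/8$ gives $|\hat F-F_L|\le\epsilon/4$ on $\mathcal N$. Passing from $\mathcal N$ to $\X$ adds $\epsilon/4$, and so does the bias. The cost bound is \eqref{eq:cost}.
\end{proof}

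\begin{corollary}\label{cor:faithful}
If either procedure is run with $\epsilon/16$ in place of $\epsilon$, its output is $\epsilon$-faithful with probability at least $1-\epsilon^\gamma$.
\end{corollary}
\begin{proof}
In both cases, \eqref{eq:convex} holds with $\epsilon/16$ with at least this probability. It gives $\min_\X\hat F\le\opt+\epsilon/16$. If $\gap(x)>\epsilon$, it also gives $\hat F(x)\ge\opt+\frac34\gap(x)-\epsilon/16>\min_\X\hat F+\epsilon/2$.
\end{proof}

\section{Lower Bounds and Optimal Complexity}\label{sec:lower}
Fix $\alpha,\beta,m,c_1,c_2$. Let $\mathcal C^{\rm lip}_+(\epsilon,d)$ be the infimum of the budgets of positive schemes that are $\epsilon$-faithful with probability at least $2/3$ on every $d$-dimensional problem satisfying Assumptions \ref{as:lip}--\ref{as:var}. Define $\mathcal C^{\rm cvx}_+(\epsilon,d)$ in the same way for convex problems. Put
\[
\rho_{\rm lip}=\max\Big\{\rho_0,\ \frac1\alpha+\frac{2d}{d+2}\Big\},\qquad
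\rho_{\rm cvx}=\max\Big\{\rho_0,\ \frac1\alpha+\frac{d-1}{d+1}\Big\}.
\]
When $\alpha<1$ and $d$ is fixed, unequal weights can improve on Theorem \ref{thm:convex}.

\begin{proposition}\label{prop:weighted}
For each fixed $d\ge1$, we have $\mathcal C_+^{\rm cvx}(\epsilon,d)=\mathcal O\big(\epsilon^{-\rho_{\rm cvx}}\log^6(\epsilon^{-1})\big)$ as $\epsilon\to0$.
\end{proposition}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

\begin{theorem}[Optimal Complexity]\label{thm:main}
Let $d\ge2$ and $\star\in\{{\rm lip},{\rm cvx}\}$. For all sufficiently small $\epsilon$,
\[
c\,\epsilon^{-\rho_\star}\le\mathcal C_+^\star(\epsilon,d)\le C_d\,\epsilon^{-\rho_\star}\log^6(\epsilon^{-1}).
\]
In the lower bound, neither $c$ nor the range of $\epsilon$ depends on $d$.
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem \ref{thm:lip}, Corollary \ref{cor:faithful} and Proposition \ref{prop:weighted}. For the lower bounds, let $\X$ be the ball of radius $1/2$ about the origin, and let $e$ be a unit vector. Put $\bar c=\min\{1,c_1,\sqrt{c_2}\}$, and let $\ell_*$ be the largest integer with $\bar c\,h_{\ell_*}^\alpha\ge32\epsilon$. For small $\epsilon$ we have $\ell_*\ge1$, and $h_{\ell_*}^{-1}$ is of order $\epsilon^{-1/\alpha}$.

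\medskip\noindent\textbf{Case 1 (the exponent $\rho_0$).}
This is a standard two-point argument. Let $k\in\{0,\ell_*\}$ and $a=\bar c\,h_k^{\beta/2}$, so that $32\epsilon\le a\le1$. Let the seed $\omega\in\{-1,1\}$ have mean $\mu$ or $-\mu$, where $\mu=4\epsilon/a$. Set
\[
\zeta=a\omega,\qquad\zeta_\ell=a\omega\mathbf 1\{\ell\ge k\},\qquad f(x,\xi)=\xi\ip ex .
\]
Both problems are convex and satisfy the assumptions. Their objectives are $\pm4\epsilon\ip ex$, so no point is $\epsilon$-optimal for both. A successful scheme therefore identifies the sign of the mean with probability at least $2/3$. With budget $\mathcal C$ it sees at most $\mathcal Ch_k$ values of $\omega$, and each contributes Kullback--Leibler divergence at most $3\mu^2$. Pinsker's inequality gives $3\mu^2\mathcal Ch_k\ge2/9$, that is, $\mathcal C\ge c\,\epsilon^{-2}h_k^{\beta-1}$. The better of the two choices of $k$ yields $\mathcal C\ge c\,\epsilon^{-\rho_0}$.

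\medskip
The other two cases share a construction. The seed is a uniformly distributed \emph{type} $\omega\in\{1,\dots,n\}$, and
\[
\zeta=(\omega,0),\qquad\zeta_\ell=(\omega,\mathbf 1\{\ell<\ell_*\}).
\]
We call $(\omega,0)$ a fine scenario and $(\omega,1)$ a coarse one. Their costs will differ by at most $32\epsilon$. Assumptions \ref{as:bias} and \ref{as:var} then hold, by the choice of $\ell_*$ and because $\beta\le2\alpha$.

Suppose that the budget is less than $n/(2h_{\ell_*})$. Then the set $U$ of types for which no fine scenario is simulated has at least $n/2$ elements. Given any weights, let $\bar w_\omega$ be the total weight of type $\omega$, and let $\nu$ be the total weight of the coarse scenarios. Then
\begin{equation}\label{eq:U}
|U|\ge n/2,\qquad\sum_{\omega\in U}\bar w_\omega\le\nu .
\end{equation}
We show that no weights satisfying \eqref{eq:U} are $\epsilon$-faithful. This gives $\mathcal C\ge c\,n\epsilon^{-1/\alpha}$.

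\medskip\noindent\textbf{Case 2 (Lipschitz costs).}
Let $n$ be the largest power of two strictly below $(256\epsilon)^{-2d/(d+2)}$, and let $r=n^{-1/d}/16$. Then $r>16\epsilon\sqrt n$. By comparison of volumes, $\X$ contains at least $(4r)^{-d}\ge2n+2$ points at mutual distances at least $2r$. Choose such points $z_0,z_*,z_1^\pm,\dots,z_n^\pm$, and put $\varphi_z(x)=(1-\norm{x-z}/r)_+$. Let $H$ be an $n\times n$ Hadamard matrix, and let $\bar H_j$ be the mean of its column $j$. Define
\[
f(\cdot,(\omega,\iota))=2\epsilon(1-\varphi_{z_0})-8\epsilon\iota\,\varphi_{z_*}
+\frac r2\sum_{j=1}^n(H_{\omega j}-\bar H_j)\big(\varphi_{z_j^+}-\varphi_{z_j^-}\big).
\]
The functions $\varphi_z$ are positive on disjoint sets, and their coefficients are at most $r$ in absolute value. Hence Assumption \ref{as:lip} holds. We have $F=2\epsilon(1-\varphi_{z_0})$, and $\hat F=F\ge0$ wherever $\varphi_{z_0}>0$. It suffices to show that $\min_\X\hat F<0$, for then every minimizer of $\hat F$ has $\gap=2\epsilon$.

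If $\nu>1/4$, then $\hat F(z_*)=2\epsilon-8\epsilon\nu<0$. If $\nu\le1/4$, put $u_\omega=\bar w_\omega-1/n$. By \eqref{eq:U}, we have $\sum_{\omega\in U}u_\omega\le-1/4$, so $\norm u\ge1/(4\sqrt n)$. Since $\norm{H^\top u}=\sqrt n\,\norm u$, some coordinate satisfies $|(H^\top u)_j|\ge1/(4\sqrt n)$. Now
\[
\hat F(z_j^\pm)=2\epsilon\pm\frac r2(H^\top u)_j ,
\]
and one of these two values is at most $2\epsilon-r/(8\sqrt n)<0$.

\medskip\noindent\textbf{Case 3 (convex costs).}
Let $n=\lfloor\frac17(16\epsilon)^{-(d-1)/(d+1)}\rfloor$ and $\tau=8n\epsilon\le1/14$. We first find unit vectors $u_1,\dots,u_n$ with
\[
|\ip{u_\omega}e|\le1/8,\qquad\ip{u_\omega}{u_{\omega'}}\le1-\tau\quad(\omega\ne\omega').
\]
The band $|\ip ue|\le1/8$ of the unit sphere has normalized measure at least $1/13$, since this holds for $d=2$ and the measure increases with $d$. A cap of height $\tau$ lies in the half-ball erected on its base, whose radius is at most $\sqrt{2\tau}$. By monotonicity of the surface area of convex bodies, the cap has measure at most $\frac12(2\tau)^{(d-1)/2}$. The caps around a maximal family cover the band, so that family has at least $\frac17(16n\epsilon)^{-(d-1)/2}\ge n$ members.

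Use the coordinate $y=2x$ on the unit ball, and define
\[
f(x,(\omega,\iota))=\tfrac14\big(\ip{u_\omega}y-1+\tau\big)_++2\epsilon\ip ey_+-32\epsilon\iota\ip ey .
\]
This cost is convex, and it satisfies Assumption \ref{as:lip} for $\epsilon\le1/136$. Its first term vanishes at $y=0$, at $y=e$ and at $y=u_{\omega'}$ for $\omega'\neq\omega$. At $y=u_\omega$ it equals $2n\epsilon$. Thus $\opt=0$, and $\gap\ge2\epsilon$ at $y=e$ and at every $y=u_\omega$.

The last two terms contribute $g(\ip ey)$ to $\hat F$, where $g(t)=2\epsilon t_+-32\epsilon\nu t$. If $\nu\ge1/16$, then $g$ is nonincreasing, so $y=e$ minimizes $\hat F$. If $\nu<1/16$, then $0\le g(t)\le2\epsilon|t|$, so $\min_\X\hat F=0$. In this case \eqref{eq:U} gives a type with $\bar w_\omega\le1/(8n)$. At $y=u_\omega$ we then have $\hat F\le2n\epsilon\bar w_\omega+\epsilon/4\le\epsilon/2$. In neither case is the output $\epsilon$-faithful.
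\end{proof}

Cases 2 and 3 show where the price of positivity comes from. The bias of a coarse scenario cannot be subtracted away, so most of the weight must lie on fine scenarios. These must then be numerous enough to represent the problem by themselves.

For $d\ge\log(\epsilon^{-1})$, the two lower bounds are at least $c\,\epsilon^{-2-1/\alpha}$ and $c\,\epsilon^{-1-1/\alpha}$. Consider cost bounds that are polynomial in $d$. Among these, no positive scheme improves the single-level exponent for nonconvex programs. For convex programs, the equally weighted scheme of Theorem \ref{thm:convex} has the optimal exponent for every $\alpha$ and $\beta$.

\section{Root Mean Squared Error Analysis and Application}\label{sec:rmse}
\subsection{Optimal Value and Optimal Gap Estimator}
The quality of a candidate $\hat x$ is commonly assessed through $\hat\gap(\hat x):=\hat F(\hat x)-\min_\X\hat F$, as in \cite{mak}. The multilevel version in \cite{sinha} requires the global minimum of \eqref{eq:mlmc}. After thinning, an ordinary SAA solver is enough.

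\begin{corollary}
Run the procedure of Theorem \ref{thm:convex} or Theorem \ref{thm:lip} with $\gamma=2$, and fix $\hat x\in\X$. Then
\[
\norm{\min_\X\hat F-\opt}_{L^2}\le\tfrac52\epsilon,\qquad
\norm{\hat\gap(\hat x)-\gap(\hat x)}_{L^2}\le\tfrac72\epsilon+\sqrt{\epsilon\,\gap(\hat x)},
\]
and $\E[\hat\gap(\hat x)]\ge\gap(\hat x)-\epsilon/2$.
\end{corollary}
\begin{proof}
In both cases \eqref{eq:convex} holds with probability at least $1-\epsilon^2$. It implies $\opt-\frac32\epsilon\le\min_\X\hat F\le\opt+\epsilon$, and hence $|\hat\gap(\hat x)-\gap(\hat x)|\le\frac52\epsilon+\sqrt{\epsilon\gap(\hat x)}$. On the complementary event, the two errors are at most $2$ and $1$, respectively. This proves the RMSE bounds. By \eqref{eq:unbiased}, we have $\E[\hat\gap(\hat x)]\ge F_L(\hat x)-\min_\X F_L$, and $|F_L-F|\le\epsilon/4$ gives the last claim.
\end{proof}
If $f(x_0,\xi)$ was subtracted to obtain Assumption \ref{as:lip}, the original optimal value is recovered by adding a scalar MLMC estimate of $\E[f(x_0,\zeta)]$. This constant plays no part in the optimization.

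\subsection{Conditional Value-at-Risk}
Let $\zeta$ be a vector of losses whose approximations are uniformly bounded, and let $y$ range over a polytope of portfolios. Minimizing CVaR is a convex problem in $x=(y,t)$, with $t$ in a bounded interval and cost
\[
f(x,\zeta)=t+\frac1{1-\theta}\big(\ip y\zeta-t\big)_+ .
\]
Every problem solved in multilevel thinning is then the linear program of Rockafellar and Uryasev \cite{rockafellar}, and its dual multipliers supply the certificate.

The diffusion and nested examples of \cite{sinha} use $\alpha=1$ and $\beta\in\{1,2\}$. Whenever these rates hold, Theorem \ref{thm:convex} gives a linear program with $\mathcal O(d\epsilon^{-1}\log\epsilon^{-1})$ scenarios at simulation cost $\mathcal O(d\epsilon^{-2}\log^3\epsilon^{-1})$. The bounds for independent sampling are $\mathcal O(d\epsilon^{-2}\log\epsilon^{-1})$ scenarios and cost $\mathcal O(d\epsilon^{-3}\log\epsilon^{-1})$. For a nested expectation with bounded inner samples and no further regularity, the rates $\alpha=1/2$ and $\beta=1$ are available. The cost exponent of an equally weighted SAA then drops from $4$, as in \cite{hu2020}, to $3$.

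\section{Discussion and Conclusion}
We have shown that the multilevel saving can be obtained by selecting scenarios instead of subtracting them, and we have found how far this is possible. For convex programs with $\alpha\ge1$ the whole saving is retained, up to logarithms. For general Lipschitz programs, the gain over independent sampling is at most $4/(d+2)$ in the exponent, however fast the variance decays.

The results have some limits. The lower bounds concern weighted sets of simulated scenarios, and do not cover artificial scenarios built from special knowledge of $f$. The convex lower bound uses the solver tolerance in the definition of faithfulness, whereas the Lipschitz lower bound also applies to exact minimizers. We have not determined the logarithmic factors, or the Lipschitz exponent when $d=1$ and $\alpha<1$. Finally, our constants are conservative, and the method has not been tested numerically.

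\appendix
\section{Appendix: Unequal Weights for Convex Costs}\label{app}
We prove Proposition \ref{prop:weighted}. In this appendix, constants may also depend on $d$. The scheme protects scenarios with a large linearization error, as in sensitivity sampling \cite{langberg}. It balances the others exactly, as in the cube method \cite{deville}. The following lemma bounds the number of protected scenarios. Its proof uses Dudley's device of projecting a sphere onto a convex set \cite{dudley}.

\begin{lemma}\label{lem:caps}
Let $Y\subset\R^d$ be nonempty, compact and convex, with diameter at most $1$. There is a probability measure $\pi$ on $Y$ such that every convex $2$-Lipschitz function $B:\R^d\to\R$ with $0\le B\le3$ on $Y$ satisfies
\[
\int B\,d\pi\ge c\,\big(\max_YB\big)^{(d+1)/2}.
\]
\end{lemma}
\begin{proof}
Let $\Sigma$ be a sphere of radius $2$ centred in $Y$. Let $\pi$ be the image of the uniform measure on $\Sigma$ under the nearest-point projection onto $Y$. Let $B$ attain its maximum $H$ over $Y$ at $y_0$, and let $g\in\partial B(y_0)$. For $y\in Y$ we have $H\ge B(y)\ge H+\ip g{y-y_0}$. If $g=0$, then $B=H$ on $Y$ and we are done.

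Otherwise put $u=g/\norm g$, and let $z_0=y_0+tu\in\Sigma$ with $t\ge1$. Let $z\in\Sigma$ have projection $y$. Since $\ip{z-y}{y_0-y}\le0$,
\[
t\ip u{y_0-y}\le\ip{z_0-z}{y_0-y}-\norm{y_0-y}^2\le\tfrac14\norm{z-z_0}^2 .
\]
Hence $B(y)\ge H-\frac12\norm{z-z_0}^2\ge H/2$ whenever $\norm{z-z_0}\le\sqrt H$. These points $z$ have measure at least $cH^{(d-1)/2}$.
\end{proof}

\begin{proof}[Proof (Proposition \ref{prop:weighted})]
Let $\epsilon$ be small, and put $\lambda=\log(\epsilon^{-1})$ and $\eta=\epsilon^2/\lambda^5$. Let $L$ be the least integer with $c_1h_L^\alpha\le\epsilon/16$. Define
\[
\tau_\ell=\epsilon(h_\ell/h_L)^\alpha,\qquad\X_\ell=\{x\in\X:\gap(x)\le\tau_\ell\}.
\]
Then $\tau_L=\epsilon$, $\tau_\ell\le Ch_\ell^\alpha$ and $|F_\ell-F|\le\tau_\ell/16$.

\medskip\noindent\textbf{The scheme.}
Start with $N_0=\lceil1/\eta\rceil$ equally weighted seeds, and let $Q$ denote the average with the current weights $w_i$. For $\ell=0,\dots,L-1$, simulate the seeds of positive weight at level $\ell$. Take a $0$-certificate $(a_i)$ of $Qf_\ell$, and set
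\begin{gather*}
Y=\{x\in\X:Qf_\ell(x)\le\min_\X Qf_\ell+2\tau_\ell\},\qquad B_i=f(\cdot,\zeta_\ell(\omega_i))-a_i,\\
H_i=\max_YB_i,\qquad s_i=h_\ell^\beta+\tau_\ell H_i .
\end{gather*}
These objects stay fixed during level $\ell$. Call a seed \emph{light} if $0<w_is_i\le\eta$.

In one \emph{round}, divide the light seeds into groups of $d+4$, leaving at most $d+3$ aside. In each group choose $z\ne0$ with
\[
\sum z_i=0,\qquad\sum z_is_i=0,\qquad\sum z_ia_i\equiv0 .
\]
This is possible because there are $d+3$ linear equations. Scale $z$ so that $\max_i|z_i|/w_i=1$. Replace the weights of the group by $w+z$ or $w-z$ according to an independent fair coin. The weights remain nonnegative, and $\sum w_i$, $\sum w_is_i$ and $\sum w_ia_i$ do not change.

Perform $\lceil4(d+4)\log(N_0/\epsilon)\rceil$ rounds on each level, and abort if $d+4$ or more light seeds remain after them. At the end, simulate the survivors at level $L$ and return $\hat F=Qf_L$.

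\medskip\noindent\textbf{Cost.}
The number of light seeds cannot increase within a level, and each group loses a seed with probability at least $1/2$. While there are at least $d+4$ light seeds, a round therefore multiplies their expected number by at most $1-1/(4(d+4))$. So the scheme aborts with probability at most $L\epsilon=o(1)$.

At the start of level $\ell$, we have $\sum w_iB_i\le2\tau_\ell$ on $Y$. Lemma \ref{lem:caps} and Jensen's inequality give $\sum w_iH_i\le C\tau_\ell^{2/(d+1)}$. Thus
\[
\sum w_is_i\le Ch_\ell^\kappa,\qquad\kappa=\min\Big\{\beta,\ \alpha\frac{d+3}{d+1}\Big\}.
\]
This sum is conserved, so at most $d+3+Ch_\ell^\kappa/\eta$ seeds pass to level $\ell+1$. The total cost is therefore always at most
\[
C\sum_{\ell=0}^L\big(h_\ell^{-1}+h_\ell^{\kappa-1}/\eta\big)\le C\lambda^6\epsilon^{-2-(1-\kappa)_+/\alpha}=C\lambda^6\epsilon^{-\rho_{\rm cvx}} .
\]

\medskip\noindent\textbf{Accuracy.}
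Let $\Delta_\ell=\sum_{k=\ell+1}^L\sup_\X|f_k-f_{k-1}|$, so that $\E[\Delta_\ell^2]\le Ch_\ell^\beta$. Use the filtration generated by all the seeds and the coins tossed so far, and freeze $Q$ if the scheme aborts. Then $Q\Delta_\ell^2$ is a nonnegative martingale. By the maximal inequality, with probability at least $9/10$, the bounds
\begin{equation}\label{eq:reg1}
Q\Delta_\ell^2\le C\lambda h_\ell^\beta\qquad\text{for all }\ell<L
\end{equation}
hold at all times. Call the state after a round of level $\ell$ \emph{regular} if it satisfies \eqref{eq:reg1} and
\begin{equation}\label{eq:reg2}
|Qf_k-F_k|\le\epsilon/16\ \text{ on }\X_k,\qquad\text{for all }\ell\le k\le L .
\end{equation}
For the initial state, use this definition with $\ell=0$.

Suppose that the inequality in \eqref{eq:reg2} holds for some $k$. Then $|Qf_k-F|\le\tau_k/8$ on $\X_k$. Let $x^*$ minimize $F$. For $x\in\X\setminus\X_k$, the segment from $x^*$ to $x$ contains a point with $\gap=\tau_k$. Convexity then gives
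\begin{equation}\label{eq:local}
Qf_k(x)\ge Qf_k(x^*)+\tfrac34\tau_k\quad(x\in\X\setminus\X_k),\qquad\text{and so}\qquad\min_\X Qf_k\ge\opt-\tau_k/8 .
\end{equation}
With $k=L$, this shows that a regular final state is $\epsilon$-faithful.

Now consider a round of level $\ell$, and suppose that all earlier states were regular. Apply \eqref{eq:local} with $k=\ell$ at the start of the level. It shows that $\X_\ell\subset Y$, and that the conserved function $\sum w_ia_i$ is at least $\opt-\tau_\ell/8$ on $\X$. Regularity of the current state then gives $\sum w_iB_i\le2\tau_\ell$ on $\X_\ell$.

Let $k\ge\ell$ and $x\in\X_k\subset\X_\ell$. The round changes $Qf_k(x)$ by a sum over the groups of the independent terms
\[
\pm\sum_iz_i\big(B_i(x)+f(x,\zeta_k(\omega_i))-f(x,\zeta_\ell(\omega_i))\big).
\]
A light seed satisfies $w_iB_i(x)\le w_iH_i\le\eta/\tau_\ell$ and $w_i\le\eta/h_\ell^\beta$. By the Cauchy--Schwarz inequality, the squares of these terms add up to at most
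\[
2(d+4)\sum_{i\text{ light}}w_i^2\big(B_i(x)^2+\Delta_\ell(\omega_i)^2\big)
\le C\eta\Big(\frac{\sum_iw_iB_i(x)}{\tau_\ell}+\frac{Q\Delta_\ell^2}{h_\ell^\beta}\Big)\le C\eta\lambda .
\]
There are at most $C\lambda^2$ rounds in all. Run the martingale $Qf_k(x)$ through the rounds of levels at most $k$, and stop it at the first state that is not regular. Its increments are conditionally sub-Gaussian, with total variance parameter at most $C\eta\lambda^3=C\epsilon^2/\lambda^2$. Hence the probability that it ever moves more than $\epsilon/64$ from its initial value is at most $2e^{-c\lambda^2}$. By Hoeffding's inequality, the same bound holds for the probability that its initial value differs from $F_k(x)$ by more than $\epsilon/64$.

Take a union bound over $k\le L$ and over an $(\epsilon/64)$-net of each $\X_k$. The total failure probability is $o(1)$. Outside this failure event, \eqref{eq:reg2} holds up to and including the stopping time, because $Qf_k-F_k$ is $2$-Lipschitz. The first irregular state, if there is one, must therefore violate \eqref{eq:reg1}. It follows that the output is $\epsilon$-faithful with probability at least $9/10-o(1)$.
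\end{proof}
\end{document}
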